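# Exact Sampling up to Isomorphism: Planar Graphs and Active Search with a Nearly Additive Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to draw rare targets from a space of graphs given only by a description, so that each isomorphism class is as likely as it would be under exhaustive screening. One particle algorithm yields two results.

First, unlabelled planar graphs on $n$ vertices, and the connected ones among them, can be sampled exactly uniformly in expected polynomial time.

Second, consider the connected $n$-vertex graphs of bounded degree generated by a possibly ambiguous grammar $G$ of fixed width. A deterministic oracle gives each graph a score in $[-S,S]$. Suppose that the effect of exchanging two fragments varies by at most a known amount $B$ with the surrounding graph. Then the Gibbs and logistic distributions of the score can be sampled exactly with $\mathrm{poly}(n,|G|,S)\,e^{O(B)}$ expected time and oracle calls. For thresholds satisfying a tail condition, this gives uniform samples from the graphs that reach the threshold, however rare they are. The exponential dependence on $B$ is necessary.

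## 1 Introduction

De novo drug design asks for many structurally different molecules with a property that is expensive to measure. The candidates are specified by construction rules and cannot be listed. Targets may form an exponentially small fraction of them, and a small structural change can have a large effect on activity.

Oglic, Garnett, and Gärtner (2017) formalized this task as active search in an intensionally specified space. They assume a proposal generator, preferably uniform over isomorphism classes, and tilt it towards a learned surrogate by Metropolis–Hastings sampling. They judge diversity against an *ideal algorithm*, which samples the generator conditioned on the target class. Their analysis addresses consistency, and their mixing bound is exponential in the size of the surrogate's scores. In their experiments the ideal algorithm is emulated by filtering samples, on graphs with at most ten vertices.

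We ask when the ideal algorithm itself can be run in polynomial time, and give two answers.

The first concerns a known target class. Connected planarity is one of the benchmarks of Oglic et al., and its ideal algorithm is a uniform sampler of unlabelled connected planar graphs. These form a $2^{-\Theta(n^2)}$ fraction of all graphs. Samplers were known for labelled planar graphs and for some unlabelled subclasses. We give an exact sampler, with expected polynomial running time, for the full unlabelled class. To our knowledge it is the first.

The second concerns an unknown target class, defined by a numerical oracle. The space consists of the connected graphs of bounded degree generated by a grammar of fixed width. We use no parametric model and no initial targets. The exponential factor in the cost is governed by *nonadditivity*, the amount by which the effect of a fragment exchange depends on the rest of the molecule. Medicinal chemists measure this quantity on cycles of four compounds (Kramer, Fuchs, and Liedl 2015). Tall activity cliffs cost only polynomial time if they are similar in all contexts.

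Both problems have the same difficulty. A graph has exponentially many derivations, and correcting for this at every assembly step by rejection multiplies the losses. We show that populations of partial structures avoid this, provided that no single piece is heavily over-represented among larger structures.

Section 2 describes the algorithm and Section 3 states the guarantees. Section 4 gives examples of scores, and Section 5 discusses related work. The proofs are in Appendix A.

## 2 Algorithm

A *scheme* has finitely many *types*, one of which is the root. Each type $q$ has a finite non-empty set $X_q$ of objects, stored as canonical strings. A type is either *primitive* or has *rules* $\rho=(q;q_1,\dots,q_a)$ with $a\in\{1,2\}$. Each rule comes with a map $g_\rho:\prod_i X_{q_i}\to X_q$. No type depends on itself through the rules.

A *split* of $x\in X_q$ is a tuple $(\rho,x_1,\dots,x_a)$ with $g_\rho(x_1,\dots,x_a)=x$. Every object of a non-primitive type must have a split. A *derivation* of type $q$ is an object if $q$ is primitive, and a term $\rho(D_1,\dots,D_a)$ otherwise. It evaluates to an object of $X_q$. A *context* $c$ is a derivation with one subterm replaced by a hole. We write $c[y]$ for its value when the hole receives the object $y$.

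We equip the scheme with positive rational weights $w_q(x)$, and put $Z_q=\sum_x w_q(x)$ and $\pi_q=w_q/Z_q$. We also fix a rational distribution $b(\cdot\mid x)$ on the splits of each object. *Disassembly* draws $x\sim\pi_q$ and splits it recursively according to $b$. It produces a derivation $D$ of value $x$ with probability
$$\pi_q(D)=\gamma(D)/Z_q,\qquad \gamma(D)=w_q(x)\prod_{\text{splits in }D} b .$$
From now on the algorithm considers only derivations with $\gamma(D)>0$.

The scheme has *size* $L$ if the following hold.

- The numbers of types and rules, the number of subterms of any derivation, and the length of any object are at most $L$.
- The functions $g$, $w$ and $b$ can be evaluated in time $\mathrm{poly}(L)$, counting an oracle call as one step.
- For primitive $q$, we can compute $Z_q$ in time $\mathrm{poly}(L)$, sample $\pi_q$ in expected time $\mathrm{poly}(L)$, and list $X_q$ in time $2^{\mathrm{poly}(L)}$.

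To keep the two arguments of a rule independent, we give types positions. Let $\ell(q)$ be the largest number of leaves in a derivation of type $q$. A *node* is a pair $(q,i)$ with $0\le i\le L-\ell(q)$, and it occupies the interval $(i,i+\ell(q)]$. At this node, a rule has the child $(q_1,i)$ and, if binary, also the child $(q_2,i+\ell(q_1))$. The root is at position $0$.

The two children of a binary rule occupy disjoint intervals, so they have no common descendant. A derivation $D$ therefore visits each node $u$ at most once, and we write $D_u$ for its subderivation there. There are at most $M=L^2$ nodes and at most $M$ positioned rules.

**Algorithm 1** SWEEP

**Input:** a scheme, a population size $N$, and at most two root derivations, called *pins*

1. **for** each node $u$, children first, **do**
2. &emsp;**if** $u$ is primitive **then** $\nu_u\leftarrow w_u$
3. &emsp;**else** $\nu_u(D)\leftarrow\gamma(D)\prod_i \mu_{u_i}(D_i)/\gamma(D_i)$ for each $D=\rho(D_1,\dots,D_a)$ whose parts lie in the populations of the children $u_i$, and $\nu_u\leftarrow0$ elsewhere
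4. &emsp;$\hat Z_u\leftarrow$ total mass of $\nu_u$; **if** $\hat Z_u=0$ **then** $\mu_u\leftarrow0$ and go to the next node
5. &emsp;put $D_u$ into the population of $u$ for each pin $D$ that visits $u$
6. &emsp;fill the population up to size $N$ with independent draws from $\nu_u/\hat Z_u$
7. &emsp;$\mu_u\leftarrow\hat Z_u\times{}$ the empirical distribution of the population
8. **return** $\hat Z_{\rm root}$ and, if it is positive, a uniformly chosen member of the root population

Line 3 recombines the available pieces in all ways and corrects their weights. Line 6 reduces the result to $N$ derivations. We sample with the Markov chain that runs a sweep with its current state as the only pin and moves to the returned derivation. Its transition kernel is denoted by $K$. Sweeps with two pins occur only in the analysis. We omit subscripts at the root.

## 3 Theoretical analysis

We first bound the mixing time for general schemes. We then apply the bound to grammars and to planar graphs.

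### 3.1 Mixing time

We need two conditions, with a known constant $\Lambda\ge1$.

**(C1)** Every binary split of $x\in X_q$ satisfies $\pi_q(x)\,b(\rho,x_1,x_2\mid x)\le\Lambda\,\pi_{q_1}(x_1)\,\pi_{q_2}(x_2)$.

**(C2)** For all types $q,v$ and all $y\in X_v$, disassembly from $\pi_q$ meets $y$ at type $v$ with probability at most $\Lambda\,\pi_v(y)$.

Condition (C2) concerns a single piece. No assumption on the joint law of many pieces is needed.

**Theorem 1.** *Suppose that a scheme of size $L$ satisfies (C1) and (C2). Let $0<\eta\le1/(2\Lambda^2M)$ and $N=\lceil 8\Lambda M/\eta\rceil$.*

*(a) A sweep without pins has $\mathbb E\hat Z=Z$ and $\operatorname{Var}\hat Z\le\eta Z^2$.*

*(b) The kernel $K$ is reversible with respect to $\pi$, and $K(D,D')\ge\pi(D')/2$ for all $D,D'$.*

*(c) A sweep takes expected time $\mathrm{poly}(L,N)$. An exact sample from $\pi$ can be drawn in expected time $\mathrm{poly}(L,\Lambda)$.*

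### 3.2 Oracle complexity in grammar spaces

Here graphs may have labelled edges, parallel edges and loops. Loops can encode atom types. The degree of a vertex is the number of incident edges. Some vertices, the *terminals*, carry distinct names from $\{1,\dots,k\}$. The graph $H\oplus H'$ is the disjoint union with equally named terminals identified. The operation $\mathrm{fg}_i$ turns terminal $i$ into an ordinary vertex.

A *grammar of width $k$* has rules
$$A\to e,\qquad A\to A'\oplus A'',\qquad A\to \mathrm{fg}_i(A'),$$
where $e$ is an edge or loop whose ends are terminals. This is a binary form of hyperedge replacement (Courcelle and Engelfriet 2012). The search space $X$ consists of the isomorphism classes of connected, terminal-free graphs with $n$ vertices and degree at most $\Delta$ that are derivable from the start symbol. We assume $X\ne\emptyset$.

Fix a radius $h\ge1$. A graph is *admissible* if it has at most $n$ vertices and degree at most $\Delta$, and either has a terminal in every component or is connected and terminal-free. Its *signature* consists of:

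- its numbers of vertices and edges;
- the partition of its terminal names by components;
- the isomorphism class of the subgraph induced by the vertices within distance $h$ of the terminals.

A *fragment type* is a nonterminal together with a signature. Its *fragments* are the admissible graphs with that signature derivable from that nonterminal.

Exchanging fragments of the same type inside a derivation of a member of $X$ gives another member of $X$. The *nonadditivity* of a score $s:X\to\mathbb Q$ is
$$\max\ \big|s(C[H])-s(C[H'])-s(C'[H])+s(C'[H'])\big|. \tag{1}$$
The maximum is over fragments $H,H'$ of a common type, and over derivations $C,C'$ of members of $X$ with one hole of that type.

Throughout, the oracle is deterministic, and its values and all numerical inputs have polynomial bit length. A *link* is a positive function $F$ such that $\ln F$ is 1-Lipschitz. We require that $F(a)$ can be evaluated to relative error $2^{-t}$ in time polynomial in $t$, $|a|$ and the length of $a$. The exponential and logistic functions are links.

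**Theorem 2.** *Fix $k$, $\Delta$, $h$ and a link $F$. Suppose we are given a grammar $G$ of width $k$, a size $n$, an oracle for $s$, an integer $S\ge\max(1,\max|s|)$, and an upper bound $B$ on the nonadditivity of $s$. Then we can draw $x\in X$ with probability exactly proportional to $F(s(x))$, with expected time and oracle calls*
$$\mathrm{poly}(n,|G|,S)\,e^{O(B)}.$$
*The oracle is called only on members of $X$.*

The case $s=0$ supplies a uniform proposal generator. For the ideal algorithm, let $T(t)=|\{x\in X:s(x)\ge t\}|$. Call a threshold $\tau\in[-S,\max s]$ *$\beta$-regular* if
$$T(\tau-u)\le e^{\beta u}\,T(\tau)\qquad\text{for all }u\ge0 .$$
This limits how fast the target class grows when the threshold is lowered. It allows the class to be exponentially rare.

**Corollary 3.** *In the setting of Theorem 2, suppose we are also given $\beta>0$ and a $\beta$-regular threshold $\tau$. Then an exactly uniform member of $\{x:s(x)\ge\tau\}$ can be drawn with expected time and oracle calls $\mathrm{poly}(n,|G|,1+\beta S)\,e^{O(\beta B)}$. The thresholds in $[-S,\max s]$ that are not $\beta$-regular have Lebesgue measure at most $\ln|X|/\beta=O(n\ln|G|/\beta)$.*

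For example, take a fixed grammar, $B=O(1)$, $S=O(n)$ and $\beta=\lceil\ln n\rceil$. The ideal algorithm then runs in expected polynomial time for all thresholds outside a set of measure $O(n/\ln n)$. If the scores span an interval of length $\Theta(n)$, the exceptions form a vanishing fraction of it.

**Proposition 4.** *(a) There are instances with $k=\Delta=2$ and $n,|G|,S=O(B)$ that need $\Omega(2^{B/2})$ expected oracle calls. This holds in Theorem 2 with $F=\exp$, and in Corollary 3 with $\beta=1$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, Theorem 2 fails already for $s=0$ if any one of bounded degree, connectedness and fixed width is dropped.*

### 3.3 Planar graphs

Planar graphs have unbounded degree and unbounded treewidth, so Theorem 2 does not apply to them. Theorem 1 does. Here all graphs are simple and carry no embedding.

**Theorem 5.** *An exactly uniform isomorphism class of planar graphs on $n$ vertices can be drawn in expected time $\mathrm{poly}(n)$. The number of classes can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in expected time $\mathrm{poly}(n,1/\varepsilon)$. Both statements also hold for connected planar graphs.*

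The proof does not enumerate graphs with prescribed symmetries. It uses only rooted 3-connected maps, which have no symmetries, and the splitting distribution accounts for the rest.

## 4 Examples

We bound the nonadditivity of four kinds of scores on grammar spaces. The bounds add when scores are added.

**Local features.** Let $s$ be a sum over vertices of any function of the rooted neighbourhood of radius $\lfloor h/2\rfloor$. This includes linear models on counts of circular fingerprints or Weisfeiler–Lehman labels of that radius. In $C[H]$, the vertices of $H$ farther than $\lfloor h/2\rfloor$ from its terminals contribute an amount depending only on $H$. The remaining contribution depends only on $C$ and the signature. Hence $B=0$.

For binary labels, the surrogate of Oglic et al. is the logistic function of a score with $|s|\le2r\|\theta\|$, where $r$ bounds the feature norm. With local features, Theorem 2 samples its posterior in expected time polynomial in $n$, $|G|$ and $r\|\theta\|$. Their mixing bound is of order $\exp(4r\|\theta\|)$.

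**The random walk kernel.** Let $s(x)=\sum_{j\ge0}\theta_j\lambda^{j/2}W_j(x)$, where $W_j$ counts walks of length $j$ and $\Delta\sqrt\lambda<1$. Walks that avoid the terminals of the fragment cancel in (1). At most $k(j+1)\Delta^j$ walks of length $j$ meet a terminal. Thus $B\le2k\|\theta\|/(1-\Delta\sqrt\lambda)^2$, independently of $n$.

**Global invariants.** Suppose that $s$ is the restriction of a graph invariant that adds over components and changes by at most $\kappa$ when an edge is deleted. The independence number is an example. Deleting the at most $k\Delta$ edges of a fragment at its terminals separates it from the context. Thus $B\le4k\Delta\kappa$.

**Arbitrary perturbations.** Any function bounded by $\delta$ in absolute value has $B\le4\delta$. It may take an unrelated value on every graph. Exact sampling is therefore possible even for scores that polynomially many calls cannot determine.

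## 5 Discussion

The problem and the ideal algorithm come from Oglic et al. (2017). Flow networks (Bengio et al. 2021) and variational search distributions (Steinberg et al. 2024) pursue related goals by training a generative model. Theorem 2 instead bounds the total computation and oracle use through a property of the score. For unconstrained strings and the exponential link, bounded nonadditivity gives approximate prefix weights, and the method of Sinclair and Jerrum (1989) then gives an approximate sampler. Branching derivations and isomorphism are the further obstacles here.

Wormald (1987) samples all unlabelled graphs, and Goldberg and Jerrum (1997) sample molecules with a given degree sequence. Vastarini and Plump (2024) sample from hyperedge replacement grammars and need an unambiguous grammar for uniformity. Ambiguous word automata and word grammars admit approximate counting and sampling (Arenas et al. 2021; Meel and de Colnet 2026; see also arXiv:2612.23540). Our reuse of samples and our substitution count follow ideas of Meel and de Colnet. For graphs, substitution is no longer injective, and our weights need not factor over a derivation.

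Labelled planar graphs can be sampled efficiently (Bodirsky, Gröpl, and Kang 2007; Fusy 2009). In the unlabelled case, samplers exist for 2-connected and for connected cubic planar graphs (Bodirsky, Gröpl, and Kang 2005; 2008). Hébert-Johnson and Lokshtanov (2025) review these results. A recent preprint treats the asymptotic number of unlabelled planar graphs (arXiv:2612.33692). Our argument uses no asymptotic enumeration.

Algorithm 1 combines divide-and-conquer sequential Monte Carlo (Lindsten et al. 2017) with particle Gibbs sampling (Andrieu, Doucet, and Holenstein 2010). Backward probabilities that correct for multiple derivations appear in Wang, Bouchard-Côté, and Doucet (2015). The use of two pins is due to Andrieu, Lee, and Vihola (2018). The step from rapid mixing to exact sampling is that of Göbel et al. (2024). What we add is the polynomial bound under (C1) and (C2), and the schemes that satisfy these conditions.

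The results have limits. The polynomials are large, and we report no experiments. Theorem 2 needs numerical feedback and a worst-case bound on nonadditivity, whereas the experiments of Oglic et al. use binary labels. Theorem 5 uses the known structure of planar graphs and does not handle general scores on them.

## A Proofs

### A.1 The sampler

We work under the assumptions of Theorem 1. By induction over nodes, every member $D$ of the population of $u$, pinned or not, has $\nu_u(D)>0$. In particular, all its subderivations lie in their own populations.

**Lemma A.1.** *In a sweep with at most two pins, $\mathbb E\hat Z_u\le(1+\eta)Z_u$ for every node $u$.*

*Proof.* Let $p_u(D)$ be the number of pins whose subderivation at $u$ is $D$. Then $\sum_Dp_u(D)\le2$. Define deterministic numbers $e_u(D)\ge0$ by
$$1+e_u(D)=\prod_i\big(1+e_{u_i}(D_i)\big)+\frac{2p_u(D)}{N\pi_u(D)}, \tag{2}$$
where the product is empty for primitive $u$.

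We first show by induction that $\bar e_u:=\sum_D\pi_u(D)e_u(D)\le\eta$. Expanding (2) recursively gives
$$e_u(D)=\sum_{v\text{ visited by }D}a_v(D_v),\qquad a_v(E)=e_{v_1}(E_1)\,e_{v_2}(E_2)+\frac{2p_v(E)}{N\pi_v(E)} .$$
The first term of $a_v(E)$ is present only if the top rule of $E$ is binary.

Once disassembly reaches an object at $v$, its continuation depends only on that object. So (C2) gives
$$\pi_u\{D:\ D\text{ visits }v,\ D_v=E\}\le\Lambda\pi_v(E).$$
Likewise, (C1) gives $\pi_v(\rho(E_1,E_2))\le\Lambda\pi_{v_1}(E_1)\pi_{v_2}(E_2)$. Summing over $u$ and its descendants,
$$\bar e_u\le\Lambda\sum_v\Big(\sum_{\text{binary rules at }v}\Lambda\,\bar e_{v_1}\bar e_{v_2}+\frac4N\Big)\le\Lambda^2M\eta^2+\frac{4\Lambda M}{N}\le\eta .$$
The induction hypothesis applies because each $v_i$ is a proper descendant of $u$.

We now prove the lemma by a second induction, together with the bound
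$$\mathbb E\mu_u(D)\le\gamma(D)(1+e_u(D)).$$
The two children of a binary rule use randomness from disjoint sets of nodes, so their measures are independent. Hence
$$\mathbb E\nu_u(D)\le\gamma(D)\prod_i\big(1+e_{u_i}(D_i)\big).$$
Summing over $D$ gives $\mathbb E\hat Z_u\le(1+\bar e_u)Z_u\le(1+\eta)Z_u\le2Z_u$. Lines 5–7 then give
$$\mathbb E\mu_u(D)\le\mathbb E\nu_u(D)+\frac{p_u(D)}N\,\mathbb E\hat Z_u\le\gamma(D)(1+e_u(D)),$$
by (2) and $Z_u=\gamma(D)/\pi_u(D)$. □

Let $P$, $P^D$ and $P^{D,D'}$ be the laws of the populations, viewed as multisets, with the indicated pins.

**Lemma A.2.** *For every outcome $\omega$,*
$$P^D(\omega)=\frac{\mu(D)}{\gamma(D)}P(\omega),\qquad P^{D,D'}(\omega)\le\Big(1-\frac1N\Big)^{-M}\frac{\mu(D')}{\gamma(D')}P^D(\omega).$$

*Proof.* Suppose that a pin $E$ is added. If $\mu(E)=0$, both sides vanish. They also vanish if the outcome is impossible without this pin. In the remaining case, $\nu_u(E_u)>0$ at every node visited by $E$.

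Compare the conditional laws at a node $u$, given the earlier populations. They agree if $E$ does not visit $u$. Otherwise one of $j\in\{N-1,N\}$ free draws is replaced by $E_u$. If $E_u$ fills $m$ of these $j$ places, the multinomial probability is multiplied by
$$\frac{m}{j\,\nu_u(E_u)/\hat Z_u}\le\frac Nj\cdot\frac{\mu_u(E_u)}{\nu_u(E_u)}.$$
If there is no other pin, then $j=N$ and equality holds. By lines 2 and 3, the product of $\mu_u(E_u)/\nu_u(E_u)$ over the nodes of $E$ telescopes to $\mu(E)/\gamma(E)$. □

*Proof of Theorem 1.* (a) Summing the identity of Lemma A.2 over outcomes gives $\mathbb E\mu(D)=\gamma(D)$. So $\mathbb E\hat Z=Z$. The two lemmas also give
$$\mathbb E\hat Z^2=\sum_D\mathbb E[\mu(D)\hat Z]=\sum_D\gamma(D)\,\mathbb E^D\hat Z\le(1+\eta)Z^2 .$$

(b) We have $K(D,D')=\mathbb E^D[\mu(D')/\hat Z]$. Thus
$$\gamma(D)K(D,D')=\mathbb E[\mu(D)\mu(D')/\hat Z],$$
with $0/0=0$. This is symmetric in $D$ and $D'$, which proves reversibility. By Lemma A.2, Jensen's inequality and Lemma A.1,
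$$K(D,D')\ge\Big(1-\frac1N\Big)^M\gamma(D')\,\mathbb E^{D,D'}\frac1{\hat Z}\ge\frac{1-M/N}{1+\eta}\,\pi(D')\ge\frac{\pi(D')}2 .$$
The last step uses $\eta\le1/2$ and $M/N\le1/16$.

(c) A sweep forms at most $MN^2$ candidates. Each has a local factor $\gamma(D)/\prod_i\gamma(D_i)$ of polynomial length. Expand $\hat Z_u$ in these factors and the primitive masses. Since siblings share no descendants, each monomial uses at most one factor from each node. The product of all their denominators and $N^{2M}$ is therefore a common denominator, and all numbers have polynomial length. A rational distribution can be sampled exactly from fair coins in expected polynomial time.

Take $\eta=1/(2\Lambda^2M)$. By (a), a sweep without pins has $\hat Z>0$ with probability at least $1/2$. Repeating it gives an initial state $D_0$.

There are $2^{\mathrm{poly}(L,\Lambda)}$ derivations and sweep outcomes. We can therefore choose an integer $p=\mathrm{poly}(L,\Lambda)$ with two properties. First, $\min_D\pi(D)\ge2^{-p}$. Second, exhaustive enumeration computes $\pi$ and $\xi=K^{2p}(D_0,\cdot)$ in time $2^p\mathrm{poly}(p)$.

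By (b), $\xi\ge(1-2^{-2p})\pi$. So, pointwise,
$$\xi\le\pi+2^{-2p}\le(1+2^{-p})\pi .$$
Hence $\zeta=2^p\big(\pi-(1-2^{-p})\xi\big)$ is a probability distribution. With probability $1-2^{-p}$, run the chain for $2p$ steps. Otherwise compute $\zeta$ and sample it. The result has law $\pi$, and the expected time is polynomial. Its value is an object with law $w/Z$. □

### A.2 Grammar spaces

Call a type $v$ *$\Lambda_0$-replaceable* if the following holds for all types $q$ and all $y\in X_v$. Let $U\subseteq X_q$ consist of the objects $c[y]$, where $c$ has a hole of type $v$. Fix one such context $c_x$ for each $x\in U$. Then the map
$$U\times X_v\to X_q,\qquad (x,y')\mapsto c_x[y'], \tag{3}$$
is at most $\Lambda_0$-to-one.

**Lemma A.3.** *For fixed $k,\Delta,h$, a scheme with root set $X$, whose other types are fragment types, can be built in polynomial time. Every type is $\Lambda_0$-replaceable and every $g_\rho$ is at most $\Lambda_0$-to-one, where $\Lambda_0=(n+1)^k2^{k\Delta}+1$. The splits of an object can be listed in polynomial time.*

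*Proof.* All parts of a derivation of an admissible graph are admissible. Indeed, vertex counts and degrees never decrease, and a terminal-free component remains a component forever.

The signatures of the arguments determine whether $H\oplus H'$ or $\mathrm{fg}_i(H)$ is admissible, and they determine its signature. For the neighbourhoods, note that gluing leaves distances to the terminal set unchanged and forgetting cannot decrease them. Degrees of terminals are visible because $h\ge1$.

There are polynomially many signatures. Refine each grammar rule by the signatures of its arguments. Single edges and loops whose ends are terminals form primitive types with one object. The root has identity rules from the terminal-free $n$-vertex types of the start symbol. Delete empty and unreachable types.

The scheme is acyclic because each argument of a non-root rule has fewer edges, or equally many edges and more terminals. Derivations have $O(n)$ steps. Canonical forms of graphs of bounded degree are computable in polynomial time (Babai and Luks 1983).

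A *site* of a fragment $x$ is specified by naming at most $k$ vertices and selecting some edges incident with them. It consists of these vertices and edges, and everything reachable from the selected edges through unnamed vertices. We also count $x$ itself as a site. There are at most $\Lambda_0$ sites.

Every part of a derivation of $x$ is a site. Unless it is $x$ itself, each of its components contains a terminal, and its non-terminal vertices never receive further edges.

A split under a given rule is determined by the site of its first argument. A second argument consists of the remaining edges, with the terminal names prescribed by its type. For (3), the graph $c_x[y']$ and the site of $y'$ determine $y'$. They also determine $x$, by putting $y$ back. This proves both multiplicity bounds.

To list splits, we use dynamic programming over sites, as in Lautemann (1990). Order sites by increasing number of edges and then by decreasing number of terminals. Mark a site with $A$ if a rule for $A$ produces it directly or from suitably marked sites. The parts of a derivation of a site are again sites of $x$, so this decides derivability. It finds all splits of $x$, and canonical forms remove repetitions. □

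*Proof of Theorem 2.* Put $z=\lfloor s\rfloor$. Its nonadditivity is at most $B'=\lceil B\rceil+2$. For each type $q$ of Lemma A.3, fix a root context $C_q$ with a hole of type $q$, taking the trivial context for the root. Define $z_q(x)=z(C_q[x])$. This costs one oracle call on a member of $X$.

Let $c$ be any context of type $q$ with a hole of type $v$. Apply (1) to $C_q[c[\cdot]]$ and $C_v$. This gives
$$|z_q(c[y'])-z_q(c[y])|\le|z_v(y')-z_v(y)|+B'. \tag{4}$$
The error in (4) does not depend on the depth of the hole.

Replace each non-root type $q$ by copies $(q,j)$ for the integers $|j|\le S$. Give them objects $X_q$ and weights
$$w_{q,j}(x)=3^{-|z_q(x)-j|}.$$
At the root use the weight $f(z(x))$, where $f(j)$ is rational and $F(j)\le f(j)\le2F(j)$. Copy each rule for all choices of indices. To split $x$, choose one of its original splits uniformly and give each argument $x_i$ the index $z_{q_i}(x_i)$. The new scheme has size $\mathrm{poly}(n,|G|,S)$.

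Fix a copy of $q$, or the root, with weight $w$ and total weight $Z$. In both cases
$$w(x')\ge\tfrac12\,3^{-|z_q(x')-z_q(x)|}\,w(x). \tag{5}$$

We check (C2). It is trivial at the starting type. Below it, $y$ can be met at $(v,j)$ only if $j=z_v(y)$ and the starting object lies in the set $U$ of (3). For this $j$ we have $\pi_{v,j}(y)=1/Z_{v,j}$. By (3), (4) and (5),
$$\Lambda_0Z\ge\sum_{x\in U}\sum_{y'\in X_v}w(c_x[y'])\ge\tfrac12\,3^{-B'}\,w(U)\,Z_{v,j}.$$
Thus $w(U)/Z\le2\cdot3^{B'}\Lambda_0\,\pi_{v,j}(y)$.

We check (C1). Take a binary split of $x$ with positive probability. Its arguments $x_1,x_2$ have weight $1$ in their types. Let $Z_1,Z_2$ be the total weights of these types. Change the arguments one at a time, using (4) twice, and then apply (5). We obtain
$$\Lambda_0Z\ge\sum_{y_1,y_2}w(g_\rho(y_1,y_2))\ge\tfrac12\,9^{-B'}\,w(x)\,Z_1Z_2 .$$
Since $b\le1$, both conditions hold with $\Lambda=2\cdot9^{B'}\Lambda_0$.

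Theorem 1 now samples $x$ in proportion to $f(z(x))$. Accept it with probability $F(s(x))/(e\,f(z(x)))$, which lies in $[1/(2e^2),1]$. Comparing this number with a uniform variable at increasing precision makes the decision exactly, in expected polynomial time. Repeat until acceptance. □

*Proof of Corollary 3.* Apply Theorem 2 to the score $2\beta(s-\tau)$ and the link $F(a)=\min(1,e^a)$. Every target has weight $1$. The total weight is
$$\int_0^\infty2\beta e^{-2\beta u}\,T(\tau-u)\,du\le2\,T(\tau).$$
So a sample is a target with probability at least $1/2$, and it is then uniform among targets.

For the exceptional set, let $m$ be the measure with an atom at each score value below $\max s$, equal to the drop of $\ln T$ there. Its mass is at most $\ln|X|$. A threshold $\tau$ is irregular exactly when $m([\tau-u,\tau))>\beta u$ for some $u>0$.

Regard $m$ as work arriving at a server of speed $\beta$. At an irregular $\tau$, more work has arrived during some preceding interval than can be served in it, so the server is busy. Its total busy time is at most $\ln|X|/\beta$. Finally, $|X|\le|G|^{O(n)}$ because derivations have $O(n)$ steps. □

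*Proof of Proposition 4.* (a) Let $X$ consist of the paths with a marked first edge followed by $m$ edges labelled $0$ or $1$. Give a uniformly chosen path $x^*$ the score $0$, and all others the score $-m$. We may take $B=2m$. Under $F=\exp$, the path $x^*$ has probability at least $1/2$. The threshold $0$ is $1$-regular, and $x^*$ is its only target.

An algorithm with $Q$ expected calls must therefore output $x^*$ within $4Q$ calls with probability at least $1/4$. This probability is at most $(4Q+1)2^{-m}$. Hence $Q=\Omega(2^m)$.

(b) Let $(V,E)$ be an instance of maximum cut, and put $t=5|V|$. An automaton visits the vertices in order. At $v$ it chooses a colour $c\in\{0,1\}$ and emits a token $(v,c)$. Then, for every edge $e\ni v$ and every $i\le t$, it emits either the token $(e,i,c)$ or a blank. The total number of tokens is fixed.

Count the multisets of tokens that arise from one colouring. A pair $(e,i)$ has four possible multiplicity patterns if $e$ is cut, and three otherwise. Since $(4/3)^t>4^{|V|}$, a uniform multiset displays a maximum cut with probability at least $1-2^{-|V|}$.

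A grammar of polynomial size can simulate the automaton while representing the multiset in any of three ways:

- as a star with labelled edges, which violates only the degree bound;
- as disjoint labelled edges, which violates only connectedness;
- as pendant paths on a path with distinct edge labels, one pendant path per kind of token.

In the last case each tip is a terminal, and an emission extends its path by two edges using one auxiliary name. This violates only the width bound. In each case isomorphism classes correspond to multisets, so an efficient uniform sampler would put maximum cut in RP. □

### A.3 Planar graphs

All weights are now $1$. Call a non-primitive type *even* if, when a uniform object is split, each argument is uniform on its type conditionally on the chosen rule.

**Lemma A.4.** *Suppose that a scheme has size $L$, every $g_\rho$ is at most $\Lambda_0$-to-one, and every non-primitive type is even or $\Lambda_0$-replaceable. Then (C1) and (C2) hold with $\Lambda=3L^3\Lambda_0^2$.*

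*Proof.* Every rule satisfies $\prod_i|X_{q_i}|\le\Lambda_0|X_q|$. This gives (C1).

For (C2), start from a uniform object of type $q$. If $u$ is replaceable, (3) gives $|U|\,|X_u|\le\Lambda_0|X_q|$. So each object of $X_u$ is met at most $L\Lambda_0/|X_u|$ times in expectation.

Fix a rule of $u$ and one of its argument positions, of type $u_i$. Summing over the other argument, if there is one, shows that each object of $X_{u_i}$ enters this position at most $L\Lambda_0^2/|X_{u_i}|$ times in expectation. Thus the expected input to the position is at most $L\Lambda_0^2$ times the uniform distribution.

Now follow a uniform object downwards through even types only. Conditionally on any sequence of rules and argument positions, the object reached is uniform. A derivation has at most $L$ subterms. So a given $y\in X_v$ is reached in this way at most $L/|X_v|$ times in expectation.

Every occurrence of $y$ is reached in this way, either from the start or from an argument of its nearest non-even proper ancestor. There are at most $2L$ argument positions. The expected number of occurrences is therefore at most $(1+2L^2\Lambda_0^2)L/|X_v|$. □

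**Even constructions.** A disjoint union of Cartesian products is even, with one rule for each product. Tuples of prescribed total size are built in this way, using one type for each prefix length and prefix size.

Multisets of $j$ elements from a type with $R$ objects also form an even type. The empty multiset is primitive. The rule adds an element to a multiset of $j-1$ elements, and it is at most $j$-to-one. A split removes a uniformly chosen copy.

To check evenness, start from a uniform multiset. The probability of removing $y$ and leaving $Q$ is proportional to $\mathrm{mult}_Q(y)+1$. Its sum over $y$ is proportional to $j-1+R$, so $Q$ is uniform. By symmetry, $y$ is uniform too.

A *collection* is a multiset of objects of positive sizes, with prescribed total size. Grouping members by size expresses it as a tuple of multisets of the preceding kind. Collections therefore need only polynomially many even or primitive types.

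**Known facts.** We use the following results.

1. Rooted 3-connected planar maps with given numbers of vertices and edges can be counted in polynomial time (Mullin and Schellenberg 1968). They can be sampled uniformly in expected polynomial time (Bodirsky, Gröpl, Johannsen, and Kang 2007; Fusy, Poulalhon, and Schaeffer 2008). The root is a directed edge. Rooted maps have no non-trivial automorphisms, so their vertices and edges can be numbered, and their edges oriented, canonically.
2. A 3-connected planar graph has exactly two embeddings in the oriented sphere, which are mirror images (Whitney 1932).
3. Let $Y$ be a 2-connected simple graph with an edge $t_1t_2$. Suppose that $Y-\{t_1,t_2\}$ is connected and non-empty, and that no vertex separates $t_1$ from $t_2$ in $Y-t_1t_2$. Then $Y$ arises in exactly one way from a 3-connected simple *core* containing $t_1t_2$, by replacing each other edge $uv$ with a graph that is that edge or is 2-connected once $u,v$ are adjacent (Trakhtenbrot 1958). This decomposition is computable in polynomial time (Hopcroft and Tarjan 1973).
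4. Planar graphs, also with marked vertices, have canonical forms computable in polynomial time (Datta et al. 2009).

*Proof of Theorem 5.* A *flap* is a graph with zero, one or two ordered, non-adjacent terminals such that:

- the other vertices, called the *interior*, induce a non-empty connected graph;
- every terminal has a neighbour in the interior;
- the graph is planar, and stays planar if its two terminals are joined.

Its size is the number of interior vertices. We call flaps with one terminal *branches* and flaps with two terminals *links*. There is one type for each number of terminals and each size up to $n$.

We identify a collection of flaps with the graph obtained by gluing them at their terminals. The members can be recovered from the components of the interior. Terminal-free flaps are the connected planar graphs, and their collections are all planar graphs. Collections of branches are the rooted connected planar graphs, which we call *rooted graphs*.

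A *network* is a collection of links with an optional edge between the terminals. The edge is mandatory if the collection is empty. Planarity is preserved by replacing an edge with a network and by attaching a rooted graph at a vertex.

Flaps have the following rules. Tuples of arguments are built by the even constructions above.

*Terminal-free flaps.* Forget the root of a rooted graph. The splits are given by the choices of a root.

*Branches.* Take a collection of links on $(t_1,t_2)$, add the edge $t_1t_2$, attach a rooted graph at $t_2$, and keep only $t_1$ as a terminal. This is a branch.

Conversely, let $t_2$ be any neighbour of the terminal $t_1$ of a branch. Every component left after deleting both vertices is adjacent to $t_2$. Those also adjacent to $t_1$ give the links, and the others give the rooted graph. So the splits are given by the choices of $t_2$.

*Series links.* Take networks on $(t_1,t_3)$ and $(t_3,t_2)$, and attach a rooted graph at $t_3$. This is a link on $(t_1,t_2)$ in which $t_3$ separates the terminals.

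Conversely, suppose that $t_3$ separates the terminals of a link $H$. Every component of $H-\{t_1,t_2,t_3\}$ is adjacent to $t_3$ and to at most one terminal. This determines the three arguments. Both networks contain an edge because each terminal has an interior neighbour. Each network, with its terminals joined, is a minor of $H+t_1t_2$ and hence planar. So the series splits are given by the separating vertices.

*Core links.* Take a rooted 3-connected planar map with root $t_1t_2$. For each number of vertices and edges, these maps form a primitive type by Fact 1. Delete the root edge. Replace every other edge with a network and attach a rooted graph at every other vertex, in canonical order. The result is a link with no vertex separating its terminals.

Conversely, let $H$ be a link with no such vertex, and let $Y$ be the block of $H+t_1t_2$ containing $t_1t_2$. The interior of $H$ is connected, so the parts outside $Y$ hang from single interior vertices, and $Y$ satisfies Fact 3. Parts hanging at core vertices give the rooted graphs. The other hanging parts are absorbed into the graphs that replace core edges, which makes these graphs networks. Their planarity, and that of the core, follows by taking minors.

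Thus $H$ has a core split. Any core split displays the decomposition of Fact 3, so it is determined by the embedding of the core. By Fact 2, there are at most two.

Every flap therefore has at least one and at most $O(n)$ splits. We can list them and remove repetitions in polynomial time, using Facts 3 and 4. Let $b$ be uniform on them.

Each flap rule makes at least one new vertex interior, so the scheme is acyclic. A core that contributes $j$ interior vertices has $O(j)$ edges. Hence a derivation contains $O(n)$ flaps, networks and rooted graphs, and it has polynomial size. The scheme has size $\mathrm{poly}(n)$, and every rule is $O(n)$-to-one.

All non-primitive types other than flap types are even. It remains to show that flap types are replaceable. Any object consists of graphs with $O(n)$ vertices in total, possibly together with a map. Suppose that the flap $y'$ fills a hole in $c_x$. Later steps glue only at terminals, and the attachment positions do not depend on $y'$. So the interior of $y'$ remains a component after its terminals are deleted.

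There are $O(n^3)$ ways to choose at most two vertices and such a component in $c_x[y']$. The choice determines $y'$, and putting $y$ back recovers $x$. Thus flap types are $O(n^3)$-replaceable.

Lemma A.4 now gives (C1) and (C2) with $\Lambda=\mathrm{poly}(n)$. As the root, take the terminal-free flaps of size $n$ for connected planar graphs, or collections of terminal-free flaps of total size $n$ for all planar graphs. Theorem 1(c) gives the exact sampler. Theorem 1(a), with $\eta=\min\{\varepsilon^2/4,\ 1/(2\Lambda^2M)\}$, and Chebyshev's inequality give the estimate. □
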